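# Simpson's Paradox in Fairness-Aware Online Learning: Tight Bounds on the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness-aware online learners are evaluated by adding up the disparities of individual tasks. An auditor may instead pool all decisions made during a period. When the group shares vary over time, a learner can fail the pooled audit by switching among models that are each perfectly fair. We determine, up to constant factors, how much pooled disparity a regret guarantee forces. Let $\kappa$ measure the gap between the arrival times of the two groups. Over $T$ tasks, the optimal pooled disparity is $\Theta(\min\{1,\kappa T/R\})$ under adaptive regret $R$. It is only $\Theta(\min\{1,\kappa(1+P)\log(T/R)\})$ under dynamic regret $R$ with path budget $P$. Strongly adaptive regret forces constant disparity already at $\kappa=\mathcal O(\log T/T)$. The upper bounds are attained by FairPOOL, a deterministic primal-dual algorithm that is fair on every task and does not need to know $\kappa$. We also characterize the sequences of group shares for which pooled parity is compatible with a given dynamic regret.

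**Keywords:** Fairness, Online learning, Changing environments, Simpson's paradox

## 1 Introduction

Consider a lender that receives equally many applications in two quarters. In the first quarter, 75% of the applicants belong to group A, and the lender accepts 80% of each group. In the second, 25% belong to group A, the economy worsens, and the lender accepts 40% of each group. Demographic parity holds exactly in both quarters, and either policy would have been fair if used throughout. Over the half-year, however, 70% of group A and 50% of group B are accepted. This instance of Simpson's paradox [1] is caused by the decision to adapt.

Zhao et al. [2] study fairness in changing environments through FairSAR. This measure asks for strongly adaptive regret and a small sum of per-task fairness violations on every time window. Their algorithm FairSAOML also uses a second notion, since each of its experts measures the disparity of one model on the data of a whole interval. Neither notion measures the disparity of the decisions actually made during the interval. We therefore ask: *can a learner have low regret while its own decisions remain fair after pooling?*

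The answer depends on the kind of regret. A regret guarantee lets the environment reverse the learner's decisions a certain number of times, and each reversal can be timed to a change in the population. We show that this number is of order $T/R$ for adaptive regret $R$. For dynamic regret $R$, a suitable learner holds it to order $(1+P)\log(T/R)$.

Our contributions are as follows.

- We formulate pooled parity for online learning and introduce an imbalance measure $\kappa_k$, which compares the arrivals of the two groups on $k$ windows.
- We propose FairPOOL. It has dynamic regret at most $R$ for any $R\ge26\sqrt{(1+P)T}$ and satisfies every per-task constraint. Its pooled disparity exceeds the per-task tolerance by $\mathcal O(\kappa_k)$, where $k=\Theta((1+P)\log(2T/R))$.
- We prove matching lower bounds for dynamic and adaptive regret. In particular, any learner with the FairSAR rate $\mathcal O(\sqrt{\tau\log T})$ can be forced to pooled disparity $1/4$. On the same instance, FairPOOL has static regret $\mathcal O(\sqrt T)$ and pooled disparity $\mathcal O(\log^2T/T)$.
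- We show that, for a prescribed sequence of group shares, vanishing pooled disparity is attainable if and only if $\kappa_k\to0$.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 presents the algorithm, Section 5 contains the theorems and proofs, and Section 6 concludes.

## 2 Related Work

**Changing environments in online learning.** Dynamic regret [3] compares the learner with a moving sequence of models, and its optimal rate is $\sqrt{(1+P)T}$ [4]. Adaptive regret [5] and strongly adaptive regret [6] compare it with a fixed model on each window. Their relation is studied in [7]. We show that the two kinds of guarantee have exponentially different costs in pooled fairness.

**Fairness-aware online learning.** FairFML [8] and FairSAOML [2] control sums of per-task constraints. The closest work to ours is by Blum et al. [9]. They show that experts with equal false-negative rates across groups cannot in general be combined with vanishing regret while keeping that property. They also show that equal error rates can be kept by one multiplicative-weights learner per group, and that this approach fails for learners with low shifting regret. The observation that combining fair models can be unfair is due to them. Chzhen et al. [10] study online demographic parity when contexts and groups are drawn i.i.d. We allow arbitrary arrivals and give matching quantitative bounds.

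**Long-term constraints.** Methods following [11], including [12, 13], compete with models that satisfy the constraint in each round, either surely or in expectation. If pooled parity is written as such a constraint, this excludes even the models that give everyone the same nonzero score. Competing with all models that are feasible only on average is impossible in general [14]. Feasibility on windows of a fixed length gives polynomial trade-offs [15]. To our knowledge, no earlier method gives the logarithmic dependence on $T/R$ obtained here.

**Techniques.** Our update is related to optimistic gradient steps [16]. Applying the current multiplier to all past constraints also occurs in follow-the-leader methods for saddle-point problems [17]. Paying for a new phase with the gains of the previous one is an idea of Even-Dar et al. [18]. The measure $\kappa_k$ extends the $\mathcal A_k$-distance used in density estimation [19].

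## 3 Preliminaries

### 3.1 Notations

We write $[T]=\{1,\dots,T\}$. A *window* is a set of consecutive rounds. Norms are Euclidean, $\mathcal B$ is the unit ball of $\mathbb R^d$, and $\Pi_K$ is the projection onto $K$. A *run* of a sign sequence is a maximal window on which it is constant.

### 3.2 Constraints for Group Fairness

Task $t$ is a distribution $\mathcal D_t$, for example the empirical distribution of a batch. Each individual has features $\mathbf e$ and a protected attribute $s\in\{-1,1\}$. A model $\boldsymbol\theta\in\mathcal B$ assigns the score $\langle\boldsymbol\theta,\mathbf e\rangle$. Define
$$
p_t=\mathbb P_{\mathcal D_t}(s=1)\in(0,1),\qquad \boldsymbol\mu_t=\mathbb E_{\mathcal D_t}[\mathbf e],\qquad \mathbf c_t=\mathbb E_{\mathcal D_t}\Big[\Big(\frac{s+1}2-p_t\Big)\mathbf e\Big].
$$
We call $p_t$ the *share* of task $t$. The difference between the mean scores of the two groups is $\langle\mathbf c_t,\boldsymbol\theta\rangle/(p_t(1-p_t))$. This is the difference of demographic parity in [2, Definition 1], specialized to linear scores. For a tolerance $\epsilon\ge0$, the fair domain of the task is
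$$
\Theta_t=\{\boldsymbol\theta\in\mathcal B:\ |\langle\mathbf c_t,\boldsymbol\theta\rangle|\le\epsilon\,p_t(1-p_t)\}.
$$
It is closed and convex, and it contains $\mathbf 0$.

### 3.3 Fairness-Aware Online Learning

Each round $t\in[T]$ has three steps.

- **Step 1:** The learner sees the unlabeled task, and hence $p_t$, $\boldsymbol\mu_t$ and $\Theta_t$.
- **Step 2:** The learner deploys a model $\boldsymbol\theta_t\in\Theta_t$.
- **Step 3:** The learner incurs the loss $f_t(\boldsymbol\theta_t)$ and sees a subgradient $\nabla_t\in\partial f_t(\boldsymbol\theta_t)$.

Section 5.3 treats the protocol without Step 1. For comparators $\mathbf u_t\in\Theta_t$ on a window $I=[t_1,t_2]$, let
$$
\mathrm{Reg}_I(\mathbf u)=\sum_{t\in I}\big(f_t(\boldsymbol\theta_t)-f_t(\mathbf u_t)\big),\qquad P_I=\sum_{t=t_1+1}^{t_2}\|\mathbf u_t-\mathbf u_{t-1}\|.
$$
The *dynamic regret with budget $P$* is the maximum of $\mathrm{Reg}_{[T]}(\mathbf u)$ subject to $P_{[T]}\le P$. The case $P=0$ is static regret. The *regret on a window* $I$ is the maximum of $\mathrm{Reg}_I(\mathbf u)$ subject to $P_I=0$, and the *adaptive regret* is its maximum over all windows. For randomized learners, regret bounds are required only in expectation, for each window separately.

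## 4 Methodology

### 4.1 Settings and Problem Formulation

For a window $I$, let $p_I=|I|^{-1}\sum_{t\in I}p_t$ and $N_I=|I|\,p_I(1-p_I)$. We abbreviate $\bar p=p_{[T]}$.

**Definition 1 (Pooled disparity).** The pooled disparity of the learner on $I$ is
$$
\Delta_I=\frac1{N_I}\sum_{t\in I}\mathbb E_{\mathcal D_t}\Big[\Big(\frac{s+1}2-p_I\Big)\langle\boldsymbol\theta_t,\mathbf e\rangle\Big].
$$

This is the difference between the mean scores that the two groups received during $I$, with all tasks weighted equally. It splits into a within-task term and a *Simpson term* $S_I$:
$$
N_I\Delta_I=\sum_{t\in I}\langle\mathbf c_t,\boldsymbol\theta_t\rangle+S_I,\qquad S_I=\sum_{t\in I}(p_t-p_I)\langle\boldsymbol\mu_t,\boldsymbol\theta_t\rangle .
$$
By concavity, $\sum_{t\in I}p_t(1-p_t)\le N_I$. Since $\boldsymbol\theta_t\in\Theta_t$, it follows that
$$
|\Delta_I|\le\epsilon+|S_I|/N_I. \tag{1}
$$

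**Definition 2 (Imbalance).** For an integer $k\ge1$, let
$$
V_k=\max_{J_1,\dots,J_k}\ \sum_{i=1}^k\max\Big\{\Big|\sum_{t\in J_i}(p_t-\bar p)\Big|,\ \Big\|\sum_{t\in J_i}(p_t-\bar p)\boldsymbol\mu_t\Big\|\Big\},\qquad \kappa_k=\frac{V_k}{N_{[T]}},
$$
where $J_1,\dots,J_k$ range over disjoint, possibly empty, windows.

To interpret this, let $\pi_+(t)=p_t/(T\bar p)$ and $\pi_-(t)=(1-p_t)/(T(1-\bar p))$ be the distributions of arrival times in the two groups. Then $\pi_+(t)-\pi_-(t)=(p_t-\bar p)/N_{[T]}$. If the mean feature is time-invariant and has norm at most one, we get
$$\kappa_k=\max_{J_1,\dots,J_k}\sum_i|\pi_+(J_i)-\pi_-(J_i)|.$$
In that case $\kappa_1$ is within a factor of two of the Kolmogorov–Smirnov distance, and shares with a fixed period give $\kappa_1=\mathcal O(1/T)$. For all features of norm at most one,
$$
\kappa_k\le2\qquad\text{and}\qquad\kappa_k\le\lceil k/j\rceil\,\kappa_j\quad(j\ge1). \tag{2}
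$$

### 4.2 Disparity as a Signed Cost of Movement

The Simpson term has the form $\sum_t\langle\mathbf a_t,\boldsymbol\theta_t\rangle$. Let $\mathbf b_t$ be the partial sums of the vectors $\mathbf a_t$, rescaled to have norm at most one. Up to this scale and a boundary term, summation by parts turns the Simpson term into the sum of
$$
\delta_t=\langle\mathbf b_{t-1},\boldsymbol\theta_{t-1}-\boldsymbol\theta_t\rangle .
$$
Disparity therefore accumulates when the model moves, and $\mathbf b_{t-1}$ is a signed price for the move. Limiting the total movement loses a polynomial factor, so we make the charges $\delta_t$ cancel instead.

A standard primal-dual step would use the direction $\lambda_t(\mathbf b_t-\mathbf b_{t-1})$. We use the full increment $\lambda_t\mathbf b_t-\lambda_{t-1}\mathbf b_{t-1}$, which telescopes against a fixed comparator. As a result, the charges can build up only if the learner is beating every comparator by a margin of order $1/\eta$, where $\eta$ is the step size. That margin pays for halving $\eta$. The margin required doubles each time and cannot exceed $T$, so there are only logarithmically many halvings.

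### 4.3 An Efficient Algorithm: FairPOOL

The algorithm takes a regret budget $R\le T$ and runs in one of two modes.

| Mode | Path budget | Initial step size $\eta$ | $k$ | When an epoch completes |
|---|---|---|---|---|
| Dynamic | $P\ge 0$ | $26(1+P)/R$ | $\lceil(1+P)\log_2(8T/R)\rceil$ | halve $\eta$ |
| Adaptive | $P=0$ | $132/R$ | $\lceil11T/R\rceil$ | keep $\eta$ |

In both modes, $H=80(1+P)$ and $t_0=\lfloor R/2\rfloor$.

The overall share $\bar p$ is unknown during learning. We split time into blocks $L_0=[1,t_0]$ and $L_i=(2^{i-1}t_0,2^it_0]\cap[T]$ for $i\ge1$. For $t\in L_i$, we use the share of the previous block, $q_t=p_{L_{i-1}}$.

**Algorithm 1 (FairPOOL).** Deploy $\boldsymbol\theta_t=\mathbf 0$ for $t\le t_0$. Set $\mathbf z_{t_0}=\mathbf 0$ and $W_{t_0}=\beta_{t_0}=0$. For each $t>t_0$:

1. Set $\mathbf a_t=(p_t-q_t)\boldsymbol\mu_t$.
2. If $\|\mathbf z_{t-1}+\mathbf a_t\|>W_{t-1}/k$, set $\boldsymbol\xi_t=\mathbf z_{t-1}+\mathbf a_t$ (a *write-off*). Otherwise set $\boldsymbol\xi_t=\mathbf 0$.
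3. Set $\mathbf z_t=\mathbf z_{t-1}+\mathbf a_t-\boldsymbol\xi_t$, $\ W_t=W_{t-1}+\|\boldsymbol\xi_t\|$ and $\beta_t=W_t/k$.
4. Set $\hat{\mathbf b}_t=\mathbf b_t=\mathbf z_t/\beta_t$, with $\mathbf 0/0=\mathbf 0$, and run round $t$ of Algorithm 2.

**Algorithm 2 (Primal-dual subroutine).** Initially $\lambda_{t_0}=\lambda_{t_0+1}=0$ and $\mathbf b_{t_0}=\hat{\mathbf b}_{t_0}=\mathbf 0$. The first epoch starts at round $t_0+1$. In round $t$:

1. Deploy $\boldsymbol\theta_t=\Pi_{\Theta_t}\big(\boldsymbol\theta_{t-1}-\eta\nabla_{t-1}-\lambda_t\hat{\mathbf b}_t+\lambda_{t-1}\hat{\mathbf b}_{t-1}\big)$.
2. Set $\delta_t=\langle\mathbf b_{t-1},\boldsymbol\theta_{t-1}-\boldsymbol\theta_t\rangle$ and $\lambda_t^+=\lambda_t+\delta_t/H$.
3. If $|\lambda_t^+|<1$, set $\lambda_{t+1}=\lambda_t^+$. Otherwise the epoch is *complete*: set $\lambda_{t+1}=0$, update $\eta$ according to the mode, and start a new epoch at $t+1$.

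The write-offs keep a few large swings in the population from inflating all later prices. The vector $\hat{\mathbf b}_t$ is a forecast of the price $\mathbf b_t$. The two differ only in the variant of Section 5.3.

## 5 Analysis

**Assumption 1 (Bounded features).** All features satisfy $\|\mathbf e\|\le1$.

**Assumption 2 (Convex Lipschitz losses).** Each $f_t$ is convex and $1$-Lipschitz on $\mathcal B$, and $\|\nabla_t\|\le1$.

The tasks and losses are otherwise arbitrary. We first state the results.

**Theorem 1 (Upper bounds).** *Under Assumptions 1 and 2, FairPOOL has the following regret.*

*(a) In dynamic mode with $26\sqrt{(1+P)T}\le R\le T$, its dynamic regret with budget $P$ is at most $R$.*

*(b) In adaptive mode with $132\le R\le T$, its regret on every window of length $\tau$ is at most $R+132\tau/R$.*

*In both cases $\boldsymbol\theta_t\in\Theta_t$ for all $t$, and on every window $I$,*
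$$
|\Delta_I|\le\epsilon+1000\,V_k/N_I .
$$
*In particular, $|\Delta_{[T]}|\le\epsilon+1000\,\kappa_k$.*

The lower bounds use *constant-score environments*, in which every individual has the same unit feature vector $\mathbf e_1$. There $\Theta_t=\mathcal B$, and every fixed model has zero disparity on every task and every window.

**Theorem 2 (Lower bounds).** *Consider constant-score environments. The learner may be randomized, may know all shares in advance, and may see $f_t$ before choosing $\boldsymbol\theta_t$. Let $\kappa>0$.*

*(a) Fix any share sequence, and let $\gamma=\max_t|p_t-\bar p|$ and $k=\lceil(1+P)\log_2(8T/R)\rceil$. Suppose the dynamic regret with budget $P$ is at most $R$ for all losses satisfying Assumption 2. For every $M\ge2$ with $M^3\le T/R$, some such losses force*
$$
\mathbb E\,\Delta_{[T]}\ge\frac{\kappa_k}{40\log_2M}-\frac{3\gamma}{\bar p(1-\bar p)(M-1)} .
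$$

*(b) Suppose the dynamic regret with budget $P$ is always at most $R$, where $1+P\le R\le T/169$. Then some environment with $\kappa_1\le\kappa$ forces*
$$
\mathbb E\,\Delta_{[T]}\ge\tfrac14\min\Big\{1,\ \tfrac1{23}\,\kappa(1+P)\log_2(T/R)\Big\}.
$$

*(c) Suppose the regret on every window of length $\ell$ is always at most $\ell/16$, for some integer $1\le\ell\le T/2$. Then some environment with $\kappa_1\le\kappa$ and smooth, strongly convex losses forces*
$$
\mathbb E\,\Delta_{[T]}\ge\tfrac14\min\{1,\kappa T/\ell\}.
$$

**Corollary 1 (Minimax rates).** *Let $\epsilon=0$ and $R\le T/169$. Over environments with $\kappa_1\le\kappa$, the minimax value of $\mathbb E|\Delta_{[T]}|$ is*

- *$\Theta(\min\{1,\kappa(1+P)\log(T/R)\})$ among learners with dynamic regret at most $R$, if $R\ge26\sqrt{(1+P)T}$;*
- *$\Theta(\min\{1,\kappa T/R\})$ among learners with adaptive regret at most $R$, if $R\ge24\sqrt T$.*

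**Corollary 2 (Criterion for pooled parity).** *Let $\epsilon=0$. For each $T$, fix a share sequence with $\bar p$ bounded away from $0$ and $1$, and parameters with $26\sqrt{(1+P)T}\le R=o(T)$. Consider all environments with these shares and a time-invariant mean feature. Some learner has dynamic regret at most $R$ and $\mathbb E|\Delta_{[T]}|\to0$ uniformly over them if and only if $\kappa_k\to0$, where $k=\lceil(1+P)\log_2(8T/R)\rceil$.*

### 5.1 Proof of the Upper Bounds

The hypotheses of Theorem 1 give $\eta\le1$ and $R\ge132$. In dynamic mode this follows from $R\ge R^2/T\ge676(1+P)$. The analysis of Algorithm 2 uses only the following properties of the prices:
$$
\|\mathbf b_t\|\le1,\qquad\|\hat{\mathbf b}_t\|\le1,\qquad\sum_t\|\mathbf b_t-\hat{\mathbf b}_t\|^2\le1. \tag{3}
$$
They hold in Algorithm 1, since $\|\mathbf z_t\|\le\beta_t$. We always have $|\lambda_t|<1$ and $|\delta_t|\le2$.

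The first lemma shows that growth of the multiplier implies negative regret.

**Lemma 1.** *Let $I=[t_1,t_2]$ lie within one epoch with step size $\eta$. For all comparators $\mathbf u_t\in\Theta_t$,*
$$
\eta\,\mathrm{Reg}_I(\mathbf u)\le\eta^2|I|+11+4P_I+\frac H2\Big((\lambda_{t_1}^+)^2-(\lambda_{t_2}^+)^2\Big).
$$

*Proof.* All sums in this proof run over $t_1<t\le t_2$. Put $\mathbf d_t=\boldsymbol\theta_t-\boldsymbol\theta_{t-1}$, $Q=\sum\|\mathbf d_t\|^2$ and $\mathbf w_t=\lambda_t\hat{\mathbf b}_t$. The optimality condition of the projection gives
$$
\langle\eta\nabla_{t-1}+\mathbf w_t-\mathbf w_{t-1},\boldsymbol\theta_t-\mathbf u_t\rangle\le\tfrac12\big(\|\boldsymbol\theta_{t-1}-\mathbf u_t\|^2-\|\boldsymbol\theta_t-\mathbf u_t\|^2-\|\mathbf d_t\|^2\big).
$$
In the unit ball, $\|\boldsymbol\theta_{t-1}-\mathbf u_t\|^2\le\|\boldsymbol\theta_{t-1}-\mathbf u_{t-1}\|^2+4\|\mathbf u_t-\mathbf u_{t-1}\|$. Summing, we obtain
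$$
\sum\langle\eta\nabla_{t-1}+\mathbf w_t-\mathbf w_{t-1},\boldsymbol\theta_t-\mathbf u_t\rangle\le2+2P_I-\frac Q2. \tag{4}
$$

By convexity, the regret of round $t-1$ is at most $\langle\nabla_{t-1},\boldsymbol\theta_t-\mathbf u_t\rangle+\|\mathbf d_t\|+\|\mathbf u_t-\mathbf u_{t-1}\|$. The regret of round $t_2$ is at most $2$. Since $\eta\le1$ and $\eta\|\mathbf d_t\|\le\eta^2+\|\mathbf d_t\|^2/4$,
$$
\eta\,\mathrm{Reg}_I(\mathbf u)\le\sum\langle\eta\nabla_{t-1},\boldsymbol\theta_t-\mathbf u_t\rangle+\eta^2|I|+\frac Q4+P_I+2. \tag{5}
$$

Next we sum the correction terms by parts. As $\|\mathbf w_t\|\le1$, each of the two boundary terms has absolute value at most $2$, so
$$
\sum\langle\mathbf w_t-\mathbf w_{t-1},\boldsymbol\theta_t-\mathbf u_t\rangle\ge-4-P_I-\sum\langle\mathbf w_{t-1},\mathbf d_t\rangle. \tag{6}
$$
We have $-\langle\mathbf w_{t-1},\mathbf d_t\rangle=\lambda_{t-1}\delta_t+\lambda_{t-1}\langle\mathbf b_{t-1}-\hat{\mathbf b}_{t-1},\mathbf d_t\rangle$. By Eq. (3), the Cauchy–Schwarz inequality and $\sqrt Q\le2+Q/8$,
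$$
-\sum\langle\mathbf w_{t-1},\mathbf d_t\rangle\ge\sum\lambda_{t-1}\delta_t-2-\frac Q8. \tag{7}
$$

Within an epoch, $\lambda_t^+=\lambda_{t-1}^++\delta_t/H$ and $\lambda_{t-1}=\lambda_{t-1}^+-\delta_{t-1}/H$. Hence
$$
\lambda_{t-1}\delta_t=\frac H2\big((\lambda_t^+)^2-(\lambda_{t-1}^+)^2\big)-\frac{\delta_t^2}{2H}-\frac{\delta_{t-1}\delta_t}H .
$$
Since $|\delta_t|\le\|\mathbf d_t\|$ and $|\delta_{t_1}|\le2$, we have $\sum\delta_t^2\le Q$ and $\sum|\delta_{t-1}\delta_t|\le Q+2$. With $H\ge12$, this gives
$$
\sum\lambda_{t-1}\delta_t\ge\frac H2\big((\lambda_{t_2}^+)^2-(\lambda_{t_1}^+)^2\big)-\frac Q8-1. \tag{8}
$$
Combining Eqs. (4)–(8), the terms in $Q$ cancel and the claim follows. ∎

Suppose $I$ begins at the first round of an epoch. Then $\frac H2(\lambda_{t_1}^+)^2\le2/H\le1$. If $I$ is a complete epoch, we also have $|\lambda_{t_2}^+|\ge1$. For such windows, Lemma 1 gives
$$
\eta\,\mathrm{Reg}_I(\mathbf u)\le\eta^2|I|+12+4P_I-40(1+P)\cdot\mathbb 1\{I\text{ is a complete epoch}\}. \tag{9}
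$$

**Lemma 2.** *The regret bounds (a) and (b) of Theorem 1 hold. In both modes, $|\sum_{t\in I}\delta_t|\le162k$ for every window $I\subseteq(t_0,T]$.*

*Proof.* The first $t_0$ rounds contribute at most $R/2$ to any regret.

*Dynamic mode.* Let $\eta_j=2^{1-j}\eta_1$ be the step size of epoch $j$. The hypothesis on $R$ gives $\eta_j^2T\le1+P$. Fix comparators with path length at most $P$. By Eq. (9), the regret in epoch $j$ is at most $13(1+P)/\eta_j$. If the epoch is complete, it is at most $-27(1+P)/\eta_j$.

If there is only one epoch, its regret is at most $13(1+P)/\eta_1=R/2$. If the last epoch is $j\ge2$, it contributes at most $26(1+P)/\eta_{j-1}$. Epoch $j-1$ more than offsets this, and all earlier epochs contribute negative amounts. This proves (a).

To count epochs, take $\mathbf u_t=\mathbf 0$, against which the regret on $I$ is at least $-|I|$. A complete epoch $j$ therefore has length at least $27(1+P)/\eta_j\ge2^{j-1}R$. Thus there are at most $2+\log_2(T/R)\le k/(1+P)$ epochs.

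*Adaptive mode.* Fix a window of length $\tau$ and a constant comparator. Cut the part of the window after $t_0$ at the epoch boundaries. For the first piece $I'$, Lemma 1 and $|\lambda_t^+|\le1+2/80$ give $\eta\,\mathrm{Reg}_{I'}\le\eta^2|I'|+54$. By Eq. (9), the constant $54$ can be replaced by $0$ for the middle pieces and by $12$ for the last piece. The regret is at most
$$R/2+66/\eta+\eta\tau=R+132\tau/R,$$
which proves (b).

For a complete epoch $I$, Eq. (9) with $\mathbf u_t=\mathbf 0$ gives $-\eta|I|\le\eta^2|I|-28$. Hence $|I|\ge14/\eta\ge R/10$, and there are at most $1+10T/R\le k$ epochs.

*The charges.* On a window $[t_1,t_2]$ within one epoch, the charges sum to $H(\lambda_{t_2}^+-\lambda_{t_1})$. This has absolute value at most $2H+2\le162(1+P)$. In both modes there are at most $k/(1+P)$ epochs. ∎

The next lemma converts the bound on the charges into a bound on correlation. It holds for any sequence of vectors $\mathbf a_t$.

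**Lemma 3.** *Let $A_k$ be the maximum of $\sum_{i=1}^k\|\sum_{t\in J_i}\mathbf a_t\|$ over disjoint, possibly empty, windows $J_i\subseteq(t_0,T]$. Then $W_T\le2A_k$, and for every window $I\subseteq(t_0,T]$,*
$$
\Big|\sum_{t\in I}\langle\mathbf a_t,\boldsymbol\theta_t\rangle\Big|\le W_T+164k\beta_T\le330A_k .
$$

*Proof.* Each write-off is the sum of the $\mathbf a_t$ since the previous write-off. These windows are disjoint, so any $k$ write-offs have total norm at most $A_k$. If there are at most $k$ write-offs, then $W_T\le A_k$.

Otherwise, each of the last $k$ write-offs multiplies $W$ by at least $1+1/k$. Since $(1+1/k)^k\ge2$, they account for at least half of $W_T$. Hence $W_T\le2A_k$.

Now use $\mathbf a_t=\beta_t\mathbf b_t-\beta_{t-1}\mathbf b_{t-1}+\boldsymbol\xi_t$. For $I=[t_1,t_2]$, summation by parts gives
$$
\sum_{t\in I}\langle\mathbf a_t,\boldsymbol\theta_t\rangle=\sum_{t\in I}\langle\boldsymbol\xi_t,\boldsymbol\theta_t\rangle+\beta_{t_2}\langle\mathbf b_{t_2},\boldsymbol\theta_{t_2}\rangle-\beta_{t_1-1}\langle\mathbf b_{t_1-1},\boldsymbol\theta_{t_1-1}\rangle+\sum_{t\in I}\beta_{t-1}\delta_t .
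$$
In absolute value, the first sum is at most $W_T$ and the boundary terms total at most $2\beta_T$. The sequence $\beta_t$ is nonnegative and nondecreasing. The last sum is therefore a combination of the suffix sums $\sum_{t=t'}^{t_2}\delta_t$ with nonnegative coefficients totaling at most $\beta_T$. By Lemma 2, its absolute value is at most $162k\beta_T$. Finally, $k\beta_T=W_T$. ∎

*Proof of Theorem 1.* Lemma 2 gives the regret bounds, and $\boldsymbol\theta_t\in\Theta_t$ holds by construction. It remains to bound $S_I$.

Since $t_0\ge R/4$, there are at most $\log_2(8T/R)\le k$ nonempty blocks $L_i$ with $i\ge1$. Each satisfies $|L_i|\le2|L_{i-1}|$. Summing over these blocks,
$$
\sum_{t>t_0}|q_t-\bar p|\le2\sum_i\Big|\sum_{t\in L_{i-1}}(p_t-\bar p)\Big|\le2V_k .
$$
Because $\mathbf a_t=(p_t-\bar p)\boldsymbol\mu_t+(\bar p-q_t)\boldsymbol\mu_t$, it follows that $A_k\le3V_k$.

The rounds $t\le t_0$ contribute nothing to $S_I$. For the other rounds, write $p_t-p_I=(p_t-q_t)+(q_t-\bar p)+(\bar p-p_I)$. Lemma 3 then gives
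$$
|S_I|\le330A_k+2V_k+|I|\,|\bar p-p_I|\le990V_k+2V_k+V_k .
$$
Eq. (1) completes the proof. ∎

### 5.2 Proof of the Lower Bounds

In a constant-score environment, write $x_t=\langle\boldsymbol\theta_t,\mathbf e_1\rangle\in[-1,1]$. Then
$$N_{[T]}\Delta_{[T]}=S_{[T]}=\sum_t(p_t-\bar p)x_t.$$
The next lemma shows that a learner with low dynamic regret can be steered along any sign sequence with few runs.

**Lemma 4.** *Fix the shares, and suppose the dynamic regret with budget $P$ is at most $R$ for all losses. Let $m=1+\lfloor P/2\rfloor$, and let $M>1$ and $n\in\mathbb N$ satisfy $M^n\le T/R$. For every $v\in\{-1,1\}^T$ with at most $nm$ runs, some losses force*
$$
\mathbb E\,S_{[T]}\ge\sum_t(p_t-\bar p)v_t-\frac{3\gamma T}{M-1},\qquad\text{where }\gamma=\max_t|p_t-\bar p|.
$$

*Proof.* We may assume $\gamma>0$. Group the runs into consecutive stages $J_1,\dots,J_n$, each with at most $m$ runs and possibly empty. For $t\in J_i$, define
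$$
f_t(\boldsymbol\theta)=M^{i-n}\,\frac{|p_t-\bar p|}\gamma\,\big(1-v_t\langle\boldsymbol\theta,\mathbf e_1\rangle\big).
$$
These losses are nonnegative and satisfy Assumption 2. Let $D_i=\sum_{t\in J_i}|p_t-\bar p|(1-v_tx_t)$.

Fix a nonempty stage $i$ and replace all later losses by zero. This does not change the distribution of the learner's decisions up to the end of $J_i$. Consider the comparator that equals $v_t\mathbf e_1$ on $J_i$ and does not move before or after $J_i$. Its path length is at most $2(m-1)\le P$, and its total loss is at most $2\sum_{j<i}M^{j-n}|J_j|$. The learner's total loss is at least $M^{i-n}D_i/\gamma$. The regret guarantee therefore gives
$$
\mathbb E D_i\le\gamma\Big(RM^{n-i}+2\sum_{j<i}M^{j-i}|J_j|\Big).
$$
Summing the geometric series yields
$$\sum_i\mathbb ED_i\le\frac{\gamma(RM^n+2T)}{M-1}\le\frac{3\gamma T}{M-1}.$$
Since $|x_t-v_t|=1-v_tx_t$, we have $S_{[T]}\ge\sum_t(p_t-\bar p)v_t-\sum_iD_i$. ∎

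*Proof of Theorem 2.* We use $m\ge(1+P)/3$ throughout.

(a) Let $n=\lfloor\log_M(T/R)\rfloor\ge3$ and $j=\lfloor(nm-1)/2\rfloor$. Then
$$
j\ge\frac{nm}4\ge\frac{(1+P)\log_2(T/R)}{16\log_2M}.
$$
As $T/R\ge8$, we also have $k\le\frac73(1+P)\log_2(T/R)$. Hence $\lceil k/j\rceil\le40\log_2M$, and Eq. (2) gives $\kappa_j\ge\kappa_k/(40\log_2M)$.

Take $j$ windows attaining $V_j$. Together with the gaps around them, they partition $[T]$ into at most $2j+1\le nm$ windows. On each, let $v_t$ be the sign of the sum of $p_t-\bar p$, with ties broken arbitrarily. Then $\sum_t(p_t-\bar p)v_t\ge V_j$. Apply Lemma 4 and divide by $N_{[T]}$.

For (b) and (c) we use a *square wave*. Starting from round $1$, take an even number of consecutive windows of length $\ell$ that cover at least $T/2$ rounds. Let $v_t$ alternate between $1$ and $-1$ from one window to the next, and set $p_t=\frac12+\gamma v_t$ on them, with $0<\gamma\le\frac14$. On any remaining rounds, set $p_t=\frac12$ and keep the last value of $v_t$. Then
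$$
\bar p=\tfrac12,\qquad N_{[T]}=\tfrac T4,\qquad\kappa_1=\frac{4\gamma\ell}T,\qquad\sum_t(p_t-\bar p)v_t\ge\frac{\gamma T}2 .
$$

(b) Take $M=13$ and $n=2\lfloor\frac12\log_{13}(T/R)\rfloor\ge2$. Since $m\le R$ and $n\le T/R$, we have $nm\le T$. Use the square wave with $nm$ windows of length $\ell=\lfloor T/(nm)\rfloor$ and $\gamma=\frac14\min\{1,\kappa nm\}$, so that $\kappa_1\le\kappa$.

Lemma 4 gives $\mathbb ES_{[T]}\ge\gamma T/2-\gamma T/4$, that is, $\mathbb E\Delta_{[T]}\ge\gamma$. The claim follows from
$$nm\ge\tfrac16(1+P)\log_{13}(T/R)\ge\tfrac1{23}(1+P)\log_2(T/R).$$

(c) Use the square wave with $2\lfloor T/(2\ell)\rfloor$ windows and $\gamma=\frac14\min\{1,\kappa T/\ell\}$, so that $\kappa_1\le\kappa$. Let $f_t(\boldsymbol\theta)=\frac14\|\boldsymbol\theta-v_t\mathbf e_1\|^2$.

On each window $J$ of the wave, the fixed model $v_t\mathbf e_1$ has zero loss. The regret guarantee thus gives $\mathbb E\sum_{t\in J}(x_t-v_t)^2\le\ell/4$. By the Cauchy–Schwarz inequality, $\mathbb E\sum_{t\in J}|x_t-v_t|\le\ell/2$, so $\mathbb E\sum_{t\in J}v_tx_t\ge\ell/2$. Summing over the windows gives $\mathbb ES_{[T]}\ge\gamma T/4$, and hence $\mathbb E\Delta_{[T]}\ge\gamma$. ∎

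*Proof of Corollary 1.* The upper bounds follow from Theorem 1 and $\kappa_k\le\min\{2,k\kappa_1\}$. For adaptive regret we run FairPOOL with budget $R/2\ge288$, which gives regret at most $R/2+264T/R\le R$. The lower bounds are Theorem 2(b), and Theorem 2(c) with $\ell=\lceil16R\rceil$. ∎

*Proof of Corollary 2.* With a time-invariant mean feature, $\kappa_k$ depends only on the shares. Sufficiency follows from Theorem 1.

Conversely, suppose $\kappa_k\ge c>0$ along a subsequence. Choose a constant $M$ so large that the subtracted term in Theorem 2(a) is at most $c/(80\log_2M)$. Since $R=o(T)$, eventually $M^3\le T/R$. Theorem 2(a) then forces $\mathbb E\Delta_{[T]}\ge c/(80\log_2M)$ along the subsequence. ∎

### 5.3 Discussion

**Comparison of bounds.** The table lists the optimal pooled disparity for $\epsilon=0$ and $\kappa_1\le\kappa$, with $R$ in the ranges of Corollary 1.

| Regret requirement | Optimal pooled disparity |
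|---|---|
| Strongly adaptive, $\mathcal O(\sqrt{\tau\log T})$ | $\Omega(\min\{1,\kappa T/\log T\})$ |
| Adaptive, at most $R$ | $\Theta(\min\{1,\kappa T/R\})$ |
| Dynamic with budget $P$, at most $R$ | $\Theta(\min\{1,\kappa(1+P)\log(T/R)\})$ |
| Static, at most $26\sqrt T$ | $\Theta(\min\{1,\kappa\log T\})$ |

The first row is Theorem 2(c) with $\ell=\Theta(\log T)$. It also applies to FairSAR with the base learner of [2]. The model $v_t\mathbf e_1$ is a fixed point of that base learner, and the proof allows the deployed model to depend on $f_t$. Taking $\kappa=\ell/T$ gives the instance announced in Section 1, whose shares alternate between $3/4$ and $1/4$.

Online gradient descent with step size $1/\sqrt T$ has adaptive regret $\mathcal O(\sqrt T)$. Its worst-case pooled disparity is therefore $\Omega(\min\{1,\kappa\sqrt T\})$. FairPOOL replaces this $\sqrt T$ by $\log T$ at the same order of static regret.

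**Learning without Step 1.** Suppose the learner must choose $\boldsymbol\theta_t$ before seeing the task, from a known closed convex set $\Theta$ with $\mathbf 0\in\Theta\subseteq\bigcap_t\Theta_t$. We then project onto $\Theta$ and use
$$
\beta_t=\frac{W_{t-1}}k+\sqrt T,\qquad\hat{\mathbf b}_t=\frac{\mathbf z_{t-1}}{\beta_t},\qquad\mathbf b_t=\frac{\mathbf z_{t-1}+\mathbf a_t}{\beta_t}.
$$
Only $\hat{\mathbf b}_t$ is needed before round $t$. Since $\|\mathbf a_t\|\le1$, Eq. (3) holds, so Lemmas 1 and 2 apply to comparators in $\Theta$.

We now have $\mathbf a_t=\beta_t\mathbf b_t-\beta_{t-1}\mathbf b_{t-1}+\boldsymbol\xi_{t-1}$, with $\boldsymbol\xi_{t_0}=\mathbf 0$. The proof of Lemma 3 therefore still gives the bound $W_T+164k\beta_T$. The regret bounds are unchanged, and $|S_I|\le1000V_k+164k\sqrt T$. We do not know whether the last term is necessary.

**Complexity.** Each round uses one subgradient, one projection and $\mathcal O(d)$ further operations. The algorithm stores a constant number of vectors.

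## 6 Conclusion

We studied whether the decisions of a fairness-aware online learner remain fair when they are pooled over time. The unavoidable disparity is governed by the imbalance in the groups' arrivals and by the number of reversals that the regret guarantee permits. That number is of order $T/R$ for adaptive regret and $(1+P)\log(T/R)$ for dynamic regret, and FairPOOL attains both rates. Our results concern demographic parity of linear scores on equally weighted tasks. The constants are not optimized, and we have not evaluated the algorithm empirically.
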